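# WHAT CLUSTERWISE LINEAR REGRESSION ESTIMATES WHEN IT OVERFITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariate-guided clusterwise linear regression (CG-CLR) lets the number $K$ of regressors run from $1$ to $N/(p+1)$ and selects it by an F-test on the training error. We ask what the optimal codebook estimates near the far end of this range. For $N/\log N\ll K\ll N/\sqrt{\log N}$, with no mixture assumption, we prove that the minimal mean squared training error is asymptotic to
$$\frac{e^{2(h+J)}}{2\pi e}\,K^{-2}N^{-2pK/N}.$$
Here $h$ is the conditional entropy of the response, and $J$ is the least mutual information between the covariates and a random coefficient vector that reproduces the response exactly. Every near-optimal fit attains $J$ in the limit, so its assignments depend on the covariates as little as the data allow. Its residuals become Gaussian whatever the noise. In random-coefficient models the overfitted codebook consistently estimates the coefficient law, although it can be inconsistent for all $K\ll N/\log N$. For $K$ proportional to $N$, the error exponent is an explicit staircase.

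## 1 INTRODUCTION

Clusterwise linear regression (CLR) explains samples $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ by a codebook $w_1,\dots,w_K\in\mathbb R^{p+1}$ and labels $z_i\in[K]$. With $\bar x=(x,1)$, its optimal training error is
$$\mathrm{SSE}_K=\min_{w,z}\sum_{i=1}^N\big(y_i-w_{z_i}^\top\bar x_i\big)^2 .$$

CG-CLR (Anonymous) computes the labels from the covariates through a proxy network. That work treats $K$ as a dial running from one global model to interpolation, and its benchmarks take $K$ proportional to $N$. It proposes to set the dial by testing the drop in training error, charging $p+1$ degrees of freedom per regressor.

These choices raise a question. *When the dial is turned almost to the end, what does the optimal codebook estimate, and how much do the covariates guide it?* Population theory cannot answer this. Each cluster has fewer than $\log N$ points, and the optimizer exploits chance alignments among them. We show that these alignments obey an exact law.

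- **Exact training error:** We determine $\mathrm{SSE}_K$ up to a factor $1+o(1)$ for $N/\log N\ll K\ll N/\sqrt{\log N}$ (Theorem 3.1).
- **Least guidance:** In that range, near-optimal fits minimize the mutual information between covariate and assigned regressor. Their clusters are balanced and their residuals are Gaussian (Theorem 3.2).
- **Consistency through overfitting:** The codebook recovers the law of random coefficients. Below $N/\log N$ this fails even in the Gaussian linear model (Section 4).
- **Model complexity:** For $K\sim aN$, the error exponent jumps as $1/a$ crosses an integer (Theorem 3.3). On any dataset not yet fitted exactly, the F-test applied to $\mathrm{SSE}_K$ keeps adding clusters until $K$ is of order $N$ (Proposition 3.4).

## 2 RELATED WORKS

The closest work falls into three families.

**Quantization and error bounds** Zador's theorem gives the population error of large codebooks of points (Graf & Luschgy, 2000). Canas et al. (2012) bound the approximation and estimation errors of $K$-flats, and Pal et al. (2022) give generalization bounds for agnostic CLR. Brusco et al. (2008) show by simulation that CLR fits pure noise very well. Hofmeyr (2018) studies degrees of freedom for $K$-means.

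**Estimating a coefficient law** Beran & Hall (1992) estimate random-coefficient distributions. Jiang & Guntuboyina (2021) prove consistency of nonparametric maximum likelihood under Gaussian noise of known variance. Hard assignment is known to be asymptotically biased for fixed $K$ (Bryant & Williamson, 1978). The duality between minimal information and mixture likelihood in equation 1 below is classical (Csiszár & Tusnády, 1984).

**Random combinatorial optimization** Our upper bound combines planting (Achlioptas & Coja-Oghlan, 2008) with Frieze's (1990) use of concentration to amplify a second-moment estimate. Permanents arise as they do for the permutation mixtures of Han & Niles-Weed (2024). We control them by a weighted form of Brègman's (1973) inequality, as in Soules (2003). Our lower bound is a two-part coding argument in the manner of Barron & Cover (1991).

**Limitations** The uniform deviation bounds above are of order at least $\sqrt{K/N}$, whereas the errors studied here are below $K^{-2}$. We know of no earlier result on the size of $\mathrm{SSE}_K$, or on the limit of its minimizers, for $K\gg N/\log N$.

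## 3 METHOD

### 3.1 PROBLEM FORMULATION

**Setting** Fix $p\ge1$ and put $d=p+1$. The samples are i.i.d. copies of $(X,Y)\sim D$, and $P_X$ is the law of $X$. A *fit* is a codebook together with labels. We write $\mathrm{SSE}$ for its squared error and $n_j$ for its cluster sizes.

**Relation to CG-CLR** The CG-CLR objective is $V_\lambda=R^{\rm fit}+(1+\lambda)R^{\rm align}$. The first term equals $\mathrm{SSE}/N$ for the routed fit. The second measures the squared gap between proxy and routed predictions. Hence $V_\lambda\ge\mathrm{SSE}_K/N$ for every proxy.

Suppose the proxy can take arbitrary values at $x_1,\dots,x_N$, as a ReLU network of width $N$ can. Letting it output $w_{z_i}$ at $x_i$, for an optimal fit, gives equality. Our statements about near-optimal fits then apply to all near-minimizers of $V_\lambda$.

**Least guidance** A *representation* of $D$ is a joint law of $X$ and $W\in\mathbb R^d$ such that $(X,W^\top\bar X)\sim D$. Define
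$$J=\inf\{I(X;W):\ (X,W)\text{ is a representation of }D\}.$$
Let $D_\nu$ be the law of $(X,W^\top\bar X)$ when $W\sim\nu$ is independent of $X$. Then
$$J=\inf_\nu \mathrm{KL}(D\,\|\,D_\nu).\tag{1}$$
Indeed, if $\nu$ is the law of $W$ in a representation, data processing gives $\mathrm{KL}(D\|D_\nu)\le I(X;W)$. Conversely, reweighting $P_X\otimes\nu$ by $\frac{dD}{dD_\nu}(x,w^\top\bar x)$ gives a representation with $I(X;W)\le\mathrm{KL}(D\|D_\nu)$. So the law of $W$ in a representation attaining $J$ is a population maximum likelihood mixing distribution.

### 3.2 THEORETICAL ANALYSIS

**Key assumptions**

**Assumption 1** (Covariates). *$X$ has a bounded density with bounded support.*

**Assumption 2** (Response). *$Y$ has a uniformly bounded conditional density $f(y|x)$, and $\mathbb E|Y|<\infty$.*

These conditions exclude exact alignments and require no smoothness. They make $h=-\mathbb E\log f(Y|X)$ finite. The representation $W=(0,\dots,0,Y)$ shows that $J\le I(X;Y)<\infty$.

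**Definitions and notation** For a deterministic sequence $K=K(N)$, put
$$\varepsilon=K^{-1}N^{-pK/N},\qquad \sigma_*^2=\frac{e^{2(h+J)}}{2\pi e},\qquad \gamma=\mathcal N(0,\sigma_*^2).$$
We write $a\ll b$ for $a/b\to0$. The *window* is the range
$$N/\log N\ll K\ll N/\sqrt{\log N}.\tag{2}$$
The *empirical law* of a fit is the uniform distribution on the triples $(x_i,w_{z_i},u_i)$, where $u_i=(y_i-w_{z_i}^\top\bar x_i)/\varepsilon$. All limits of laws are weak limits.

**Theorem 3.1** (Exact training error). *Under Assumptions 1–2 and (2), almost surely*
$$\mathrm{SSE}_K/(N\varepsilon^2)\longrightarrow\sigma_*^2 .$$

**Theorem 3.2** (Least guidance). *Under the same conditions, the following holds almost surely. Take any sequence of fits with $\limsup\mathrm{SSE}/\mathrm{SSE}_K\le1+\delta<\infty$. Their empirical laws are tight. For every limit point $\mu$, the marginal $\mu_{XW}$ is a representation of $D$, and*
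$$\big(I_\mu(X;W)-J\big)+\mathrm{KL}(\mu\,\|\,\mu_{XW}\otimes\gamma)\le\delta/2 .$$
*Moreover, $\limsup\sum_j|n_j/N-1/K|\le\sqrt\delta$.*

Call the fits *near-optimal* if $\delta=0$. In that case $\mu_{XW}$ attains $J$, and the limiting residual is Gaussian and independent of $(X,W)$. Gaussian-looking residuals in this range therefore say nothing about the true noise.

Appendices A and B prove both theorems. The main step constructs a sample from about $K$ thin hyperplane clusters and shows that it is close to an i.i.d. sample in relative entropy.

**Theorem 3.3** (Staircase). *Let Assumptions 1–2 hold, and let $K/N\to a\in(\frac1n,\frac1{n-1})$ for an integer $n\ge p+2$. Then, in probability,*
$$\frac{\log(\mathrm{SSE}_K/N)}{\log N}\longrightarrow-\frac{2(n-1)}{n-p-1}.$$

**Model complexity and the F-test** The derivation of the CG-CLR test treats the labels as fixed. With optimized labels, its statistic is large on every dataset.

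**Proposition 3.4** (Sequential F-test). *For any data with $\mathrm{SSE}_K>0$ and $N>(K+1)d$,*
$$F_{K\to K+1}:=\frac{(\mathrm{SSE}_K-\mathrm{SSE}_{K+1})/d}{\mathrm{SSE}_{K+1}/(N-(K+1)d)}\ \ge\ \frac{N-(K+1)d}{2dK\,(1+\log(1+N/K))}.$$
*Hence the level-$\alpha$ test rejects at every such $K\le cN$, where $c=c(p,\alpha)>0$.*

The test thus passes through the whole window. There, Theorem 3.1 applied to $K$ and $2K$ gives
$$\frac1K\sum_{k=K}^{2K-1}N\log\frac{\mathrm{SSE}_k}{\mathrm{SSE}_{k+1}}=(2p+o(1))\log N .$$
On this likelihood-ratio scale a regressor uses $2p\log N$ degrees of freedom, against the nominal $p+1$. Appendices C and D prove Theorem 3.3 and Proposition 3.4.

## 4 EVALUATION

We evaluate the limits in two explicit models, under Assumptions 1–2. Let $\hat\nu=K^{-1}\sum_j\delta_{w_j}$ be the unweighted distribution of the codebook. Proofs are in Appendix E.

### 4.1 RANDOM COEFFICIENTS

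**Corollary 4.1** (Consistency). *Let $D=D_{\nu_0}$, where $\int e^{c\|w\|}d\nu_0<\infty$ for some $c>0$. Then $J=0$. Under (2), almost surely $\hat\nu\to\nu_0$ for every near-optimal sequence of fits.*

This covers every finite mixture of linear regressions with Gaussian noise, the noise being absorbed into the intercept. No separation is needed, and the estimator uses neither the noise level nor the number of components.

### 4.2 THE GAUSSIAN LINEAR MODEL

Let $Y=w_0^\top\bar X+\sigma Z$, with $Z$ standard normal and independent of $X$. Then $\sigma_*=\sigma$, and $\nu_0$ has fixed slopes and a Gaussian intercept.

**Proposition 4.2** (Below the window). *If $1\ll K\ll N/\log N$, then $K^2\,\mathrm{SSE}_K/N\to\frac{\sqrt3\pi}{2}\sigma^2$ in probability. There is a neighborhood of $\nu_0$ that, with probability tending to one, contains $\hat\nu$ for no fit with $\mathrm{SSE}\le2\,\mathrm{SSE}_K$.*

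So both the constant and the codebook change at the scale $N/\log N$.

Table 1: Three regimes in the Gaussian linear model.

| Range of $K$ | Asymptotic $\mathrm{SSE}_K/N$ | $\hat\nu\to\nu_0$ |
|---|---|---|
| $1\ll K\ll N/\log N$ | $\frac{\sqrt3\pi}{2}\sigma^2K^{-2}$ | no |
| $N/\log N\ll K\ll N/\sqrt{\log N}$ | $\sigma^2K^{-2}N^{-2pK/N}$ | yes |
| $K\sim aN$, $\frac1n<a<\frac1{n-1}$ | $N^{-2(n-1)/(n-p-1)+o(1)}$ | not determined |

## 5 CONCLUSION

In the window (2), least-squares CLR has an exact training error, and its codebook approaches the set of maximum likelihood mixing distributions. With an interpolating proxy, the CG-CLR objective selects the representation in which the covariates say least about the regressor.

These results concern global optima at fixed $p$. They do not describe gradient training or proxies of fixed size. We have not determined the constants for $K\asymp N/\log N$ or beyond the window. The exponent at the jumps $a=1/n$ is also open, and the CG-CLR benchmark choice $a=1/(10p+10)$ is such a jump.

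## 6 REPRODUCIBILITY STATEMENT

All results are proved in Appendices A–E and use no computation. Beyond textbook tools, we use Brègman's inequality, Kahn's matching theorem and the scalar case of Zador's theorem. Each is stated where it is applied.

## REFERENCES

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

Anonymous. Covariate-guided clusterwise linear regression for generalization to unseen data. Manuscript under review.

A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 37, 1991.

R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, 20, 1992.

L. Brègman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.*, 14, 1973.

M. Brusco, J. Cradit, D. Steinley, and G. Fox. Cautionary remarks on the use of clusterwise regression. *Multivariate Behav. Res.*, 43, 2008.

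P. Bryant and J. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65, 1978.

G. Canas, T. Poggio, and L. Rosasco. Learning manifolds with K-means and K-flats. arXiv:1209.1121, 2012.

I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statist. Decisions*, Suppl. 1, 1984.

A. Frieze. On the independence number of random graphs. *Discrete Math.*, 81, 1990.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

D. Hofmeyr. Degrees of freedom and model selection for k-means clustering. arXiv:1806.02034, 2018.

H. Jiang and A. Guntuboyina. A nonparametric maximum likelihood approach to mixture of regression. arXiv:2108.09816, 2021.

J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures Algorithms*, 8, 1996.

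S. Pal, A. Mazumdar, R. Sen, and A. Ghosh. On learning mixture of linear regressions in the non-realizable setting. *ICML*, 2022.

G. Soules. New permanental upper bounds for nonnegative matrices. *Linear Multilinear Algebra*, 51, 2003.

## A LOWER BOUND

Throughout the appendices, $N$ is large and
$$L=\log N,\qquad m=N/K,\qquad\tau=pL/m,\qquad\text{so that }\ \varepsilon=e^{-\tau}/K .$$
Condition (2) says that $\sqrt L\ll m\ll L$, or equivalently $1\ll\tau\ll\sqrt L$. Positive constants $c,C$ may change from line to line and do not depend on $N$.

Assumption 1 gives
$$\Pr(|v^\top\bar X|\le t)\le Ct/\|v\|\qquad(v\ne0,\ t>0).\tag{3}$$
Indeed, if the slope part of $v$ has norm at least $c\|v\|$, then $v^\top\bar X$ has density at most $C/\|v\|$. Otherwise, for $c$ small enough, $|v^\top\bar X|\ge\|v\|/2$ and (3) is immediate.

**Lemma A.1.** *Under (2), the following holds almost surely. Take any fits, along any subsequence of $N$, with $\mathrm{SSE}/(N\varepsilon^2)\to v<\infty$. Their empirical laws are tight. If they converge to $\mu$, then $\mu_{XW}$ is a representation, and*
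$$\big(I_\mu(X;W)-J\big)+\mathrm{KL}(\mu\|\mu_{XW}\otimes\gamma)+\limsup\Delta\ \le\ \tfrac12\big(v/\sigma_*^2-1\big),\tag{4}$$
*where $\Delta=\sum_j\frac{n_j}N\log\frac{Kn_j}N\ge0$.*

*Proof.* **Step 1: test functions.** Write $\gamma$ also for its density. If $\iint e^{G(x,w,u)}P_X(dx)\,du\le1$ for all $w$, then
$$e_w(x,y)=\frac{\exp G\big(x,w,(y-w^\top\bar x)/\varepsilon\big)}{\varepsilon f(y|x)}$$
has $D$-mean at most one. We use the following countable family of such functions:
$$G_0=\log\frac{c(1+\|w\|)}{(1+|w^\top\bar x|)^2}+\log\gamma(u),$$
$$G_t=t(x,w,u)-\log\iint e^{t(x',w,u')}P_X(dx')\gamma(du')+\log\gamma(u).$$
Here $t$ ranges over a countable, uniformly dense set of compactly supported continuous functions. By (3), $G_0$ qualifies when $c$ is small.

**Step 2: a union bound.** Choose $n_0\to\infty$ with $n_0\tau/m\to0$. On the lattice $\Gamma=(\varepsilon/m)\mathbb Z^d$, take a probability mass function
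$$\omega(w)\ge c(\varepsilon/m)^d(1+\|w\|)^{-d-1}.$$
A *pattern* consists of a set $\mathcal I\subset[N]$ missing at most $n_0K$ indices, a set $\mathcal C\subset\Gamma$ of size at most $K$, and positive integers $(a_w)_{w\in\mathcal C}$ with sum $|\mathcal I|$. For each pattern,
$$M=\prod_{i\in\mathcal I}\sum_{w\in\mathcal C}\frac{a_w}N\,e_w(x_i,y_i)$$
has mean at most one.

For each $\mathcal C$ there are $e^{o(N)}$ choices of $(\mathcal I,a)$, and $\sum_{\mathcal C}\prod_{w\in\mathcal C}K\omega(w)\le e^K$. So the sum of $M\prod_{w\in\mathcal C}K\omega(w)$ over all patterns has mean at most $e^{o(N)}$. By Markov's inequality and Borel–Cantelli, almost surely, for each $G$ and uniformly over patterns,
$$\log M\le\sum_{w\in\mathcal C}\log\frac1{K\omega(w)}+o(N)\le N\tau+(d+1)\sum_{w\in\mathcal C}\log(1+\|w\|)+o(N).\tag{5}$$
The second inequality uses $Kp\log K\le N\tau$ and $K(\tau+\log m)=o(N)$.

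**Step 3: application to a fit.** Discard the clusters with fewer than $n_0$ points, and round each remaining $w_j$ to a nearest $w_j'\in\Gamma$. This gives a pattern with $a_{w_j'}\ge n_j$ and normalized residuals $u_i'=u_i+O(1/m)$. Put
$$\Theta=\frac1N\sum_{i\in\mathcal I}\log(1+\|w'_{z_i}\|).$$
In the $i$th factor of $M$, keep only the term $w'_{z_i}$. Then
$$\log M\ge\sum_{i\in\mathcal I}\Big(\tau+\log\frac{Kn_{z_i}}N+G(x_i,w'_{z_i},u_i')-\log f(y_i|x_i)\Big).$$
We have $(N-|\mathcal I|)\tau=o(N)$, and the discarded clusters contribute nonpositively to $\Delta$. Since $\log f$ is integrable, deleting any $o(N)$ terms does not affect its law of large numbers. Thus (5) gives
$$\Delta+h+\frac1N\sum_{i\in\mathcal I}G(x_i,w'_{z_i},u_i')\le\frac{(d+1)\Theta}{n_0}+o(1).\tag{6}$$

Take $G=G_0$. The averages of $|y_i|$ and $u_i'^2$ are bounded, and $w_{z_i}'^\top\bar x_i=y_i-\varepsilon u_i'$. So (6) gives $\Theta=O(1)$, which proves tightness. It also makes the right side of (6) tend to zero. Since $\varepsilon\to0$, every limit $\mu_{XW}$ is a representation.

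Now take $G=G_t$ and pass to the limit. Jensen's inequality and the identity $\frac12\log(2\pi\sigma_*^2)=h+J-\frac12$ give
$$\limsup\Delta+\int t\,d\mu-\log\int e^t\,d(P_X\otimes\mu_W\otimes\gamma)\le J+\tfrac12(v/\sigma_*^2-1).$$
By the Donsker–Varadhan formula, the supremum over $t$ of the two integral terms is
$$\mathrm{KL}(\mu\|P_X\otimes\mu_W\otimes\gamma)=I_\mu(X;W)+\mathrm{KL}(\mu\|\mu_{XW}\otimes\gamma).\qquad\square$$

## B UPPER BOUND

Fix $\eta\in(0,1)$. Constants may now depend on $\eta$.

### B.1 A SMOOTH COEFFICIENT LAW

**Lemma B.1.** *There is a law $\nu$ on $\mathbb R^d$ with bounded density and the following properties. For $x$ in the support of $X$, the density $f_\nu(y|x)$ of $W^\top\bar x$ under $\nu$ is continuous in $y$, and*
$$\frac c{1+y^2}\le f_\nu(y|x)\le C,\qquad-\mathbb E\log f_\nu(Y|X)\le h+J+\eta .$$

*Proof.* By (1), choose $\nu_1$ with $\mathrm{KL}(D\|D_{\nu_1})\le J+\eta/2$. Let $f_1(\cdot|x)$ be the density of the absolutely continuous part of the law of $W^\top\bar x$ under $\nu_1$. Then $-\mathbb E\log f_1\le h+J+\eta/2$.

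Let $\nu$ mix $\nu_1*\mathcal N(0,t^2I)$, with weight $1-\theta$, and the standard multivariate Cauchy law, with weight $\theta$. Continuity and the pointwise bounds follow from $1\le\|\bar x\|\le C$.

As $t\to0$, the projected density of the first component tends to $f_1$ almost everywhere. Also $-\log f_\nu\le C_\theta+\log(1+y^2)$, which is integrable. Fatou's lemma gives
$$\limsup_{t\to0}\,(-\mathbb E\log f_\nu)\le-\mathbb E\log f_1-\log(1-\theta).$$
Take $\theta$ small, and then $t$ small. $\square$

### B.2 DECOMPOSING THE DATA LAW INTO SLABS

Let $\psi$ be the standard normal density conditioned on $[-T,T]$. Choose $T$ so that its entropy is at least $\frac12\log(2\pi e)-\eta$. Its variance is strictly less than one.

Take any width $s=s(N)\to0$. Put $\psi_s=s^{-1}\psi(\cdot/s)$ and $g=f_\nu*\psi_s$, the convolution being in $y$. Then $g$ obeys the same kind of bounds as $f_\nu$, and $\mathbb E\log g\to\mathbb E\log f_\nu$ by dominated convergence. Consider the probability measure
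$$\Pi(dx,dy,dw)=\frac{\psi_s(y-w^\top\bar x)}{g(y|x)}\,D(dx,dy)\,\nu(dw).$$
Given $(x,y)$, the variable $u=(y-w^\top\bar x)/s$ has density $\psi(u)f_\nu(y-su|x)/g(y|x)$. Hence its law under $\Pi$ tends to $\psi$ in total variation.

Define
$$k_w=\frac{\psi_s(y-w^\top\bar x)\,\mathbf 1\{|y|\le L^3\}}{Z(w)\,g(y|x)},\qquad Q_w=k_wD,\qquad\pi(dw)=Z(w)\mathbf 1\{Z(w)\ge L^{-3}\}\,\nu(dw),$$
where $Z(w)$ makes $Q_w$ a probability measure. From now on we consider only vectors $w$ with $Z(w)\ge L^{-3}$. The law $Q_w$ is supported on the slab $S_w=\{|y-w^\top\bar x|\le Ts\}$. Put
$$\beta(w,w')=Q_{w'}(S_w),\qquad\kappa(w,w')=\int k_w\,dQ_{w'},\qquad\iota(w)=\int\log k_w\,dQ_w .$$

**Lemma B.2.**

(a) *The mass of $\pi$ lies in $[1-CL^{-3},1]$, and $\int k_w\,\pi(dw)\le1$ pointwise. Hence $\int\kappa(w,w')\pi(dw')\le1$ and $\int\beta(w,w')\pi(dw')\le D(S_w)\le Cs$.*

(b) *The density of $\pi$ is at most $L^C$, and $L^{-C}\le sk_w\le L^C$ wherever $k_w>0$.*

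(c) *$\beta(w,w')\le\min(1,L^Cs/\|w-w'\|)$ and $\kappa\le L^C\beta/s$.*

(d) *$-C\le\iota(w)+\log s\le C\log L$, and $\int(\iota+\log s)\,d\pi\le\log\sigma_*+2\eta+o(1)$.*

*Proof.* (a) The measure $\pi(dw)Q_w(dx,dy)$ is the restriction of $\Pi$ to $\{|y|\le L^3,\ Z\ge L^{-3}\}$. The omitted mass is at most $(\mathbb E|Y|+1)L^{-3}$.

(b) For $|y|\le L^3$ we have $cL^{-6}\le g\le C$. Since $f$ is bounded, $Z\le CL^6$. Both claims follow.

(c) By (b), the $x$-marginal of $Q_{w'}$ is at most $L^CP_X$. A point of $S_w\cap S_{w'}$ satisfies $|(w-w')^\top\bar x|\le2Ts$. Apply (3) to bound $\beta$, and then (b) to bound $\kappa$.

(d) Jensen's inequality gives $\iota(w)\ge-\log D(S_w)$, and (b) gives the pointwise upper bound. For the integral, write
$$\log(sk_w)=\log\psi(u)-\log g-\log Z$$
and integrate against the restriction of $\Pi$. The first term is bounded and contributes at most $-\frac12\log(2\pi e)+\eta+o(1)$. The second is bounded below, so it contributes at most $h+J+\eta+o(1)$. The third contributes at most $1-\pi(\mathbb R^d)=o(1)$, because $-Z\log Z\le1-Z$. $\square$

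### B.3 THE PLANTED SAMPLE

Assume (2), and set
$$s=e^{5\eta}\sigma_*\varepsilon,\qquad b_w=\iota(w)-\log K+\eta,\qquad m_w=\Big\lceil\frac{pL}{b_w+\eta}\Big\rceil .$$
By Lemma B.2(d), $\tau-C\le b_w\le\tau+C\log L$. In particular $b_w=o(\sqrt L)$. So, uniformly in $w$,
$$\sqrt L\le m_w\le(1+o(1))m=o(L),\qquad e^{b_wm_w}\le N^pe^{-(\eta-o(1))m_w}.\tag{7}$$

Draw a Poisson process $\mathcal W$ of regressors with intensity $N\pi(dw)/m_w$. By Lemma B.2(d),
$$\mathbb E|\mathcal W|\le\frac N{pL}\int(b_w+\eta)\,d\pi\le\frac N{pL}\big(\tau-\eta+o(1)\big)=K-(\eta-o(1))\frac N{pL}.\tag{8}$$

For each $w\in\mathcal W$, draw a cluster $\xi_1,\dots,\xi_{m_w}$ from $Q_w^{\otimes m_w}$, conditioned on
$$\prod_ik_w(\xi_i)\le(Ke^{b_w})^{m_w}.$$
By Hoeffding's inequality and Lemma B.2(b), this condition fails with probability at most $\exp(-cm_w/(\log L)^2)\le L^{-3}$. Put $A=(1-L^{-3})^{-1}$. The density of the cluster relative to $D^{\otimes m_w}$ is then at most $A\prod_i\hat k_w(\xi_i)$, for either of the choices
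$$\hat k_w=k_w\qquad\text{or}\qquad\hat k_w=Ke^{b_w}\mathbf 1_{S_w}.\tag{9}$$

List all the points in uniformly random order, and let $\mathbb Q$ be the law of the list. Let $\mathbb P$ be the law of a Poisson$(N)$ number of independent draws from $D$.

**Lemma B.3.** $\mathrm{KL}(\mathbb Q\|\mathbb P)\le CN/L^3$.

*Proof.* **Step 1: permanents.** Brègman's inequality states that a square $0$–$1$ matrix with row sums $r_a$ has permanent at most $\prod_a(r_a!)^{1/r_a}$. Put $\chi(r)=e\,(r!)^{1/r}$ and $\chi(0)=0$. Write each row of a nonnegative matrix $M$ as the integral of the indicators of its level sets. Multilinearity gives
$$\operatorname{per}M\le\prod_a\frac1e\int_0^\infty\chi\big(\#\{i:M_{ai}>t\}\big)\,dt.\tag{10}$$
From $r!\le e\sqrt r\,(r/e)^r$ we get
$$\chi(r)\le r+2\sqrt r\le(1+L^{-4})r+L^4\mathbf 1\{r>0\}.\tag{11}$$

**Step 2: reduction to one regressor.** Let $R=d\mathbb Q/d\mathbb P$. At a list of length $n$, it equals
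$$R=e^NN^{-n}\,\mathbb E_{\mathcal W}\Big[\mathbf 1\Big\{\sum_{w\in\mathcal W}m_w=n\Big\}\sum_{\text{orderings}}\ \prod_{w\in\mathcal W}(\text{cluster density of }w)\Big].$$
The inner sum runs over the $n!$ ways of placing the points in the cluster slots.

Generate the list from an independent copy $\mathcal W'=\{w_j'\}$, with sizes $m_j'=m_{w_j'}$ and total $n'=\sum_jm_j'$. Given $\mathcal W'$, let $F(w)$ be the smaller of the two values that
$$\frac1N\int_0^\infty\chi\Big(\sum_jm_j'\,\mathbf 1\Big\{\int\hat k_w\,dQ_{w_j'}>t\Big\}\Big)dt$$
takes for the two choices in (9).

To bound $\mathbb E[R\mid\mathcal W']$, use the first choice in (9) for the clusters of $\mathcal W'$, and the minimizing choice for each $w\in\mathcal W$. After integration, the sum over orderings becomes the permanent of an $n'\times n'$ matrix. It has $m_w$ rows for each $w$, it has $m_j'$ columns for each $w_j'$, and its entries are $\int\hat k_w\,dQ_{w_j'}$. By (10), the permanent is at most $(N/e)^{n'}\prod_{w\in\mathcal W}F(w)^{m_w}$.

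Now drop the indicator and use the generating functional of the Poisson process $\mathcal W$:
$$\mathbb E[R\mid\mathcal W']\le A^{|\mathcal W'|}\,e^{N-n'}\exp\Big(N\int\big(AF(w)^{m_w}-1\big)\frac{\pi(dw)}{m_w}\Big).$$
Jensen's inequality gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathbb E\log\mathbb E[R\mid\mathcal W']$. Also $\mathbb E|\mathcal W'|\le N$ and $\mathbb En'\ge N-CN/L^3$. It therefore suffices to prove, uniformly in $w$, that
$$\mathbb E\,F(w)^{m_w}\le1+CL^{-3}.\tag{12}$$

**Step 3: near and far regressors.** Fix $w$, and write $\beta_j=\beta(w,w_j')$ and $\kappa_j=\kappa(w,w_j')$. Call $w_j'$ *near* if $\|w_j'-w\|\le L^{C_1}/K$, and *far* otherwise. By Lemma B.2(c) and $Ks\to0$, we can fix $C_1$ so that every far regressor satisfies
$$\beta_j\le L^{-10},\qquad\kappa_j\le KL^{-10}.$$
The number $r$ of near regressors is Poisson. By Lemma B.2(b) and $K\ge N/L$, its mean satisfies
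$$\rho\le NL^C(L^{C_1}/K)^d\le L^CN^{-p}.$$
It is independent of the two sums
$$\Sigma=\frac1N\sum_{\rm far}m_j'\kappa_j,\qquad\Sigma'=\frac KN\sum_{\rm far}m_j'\beta_j .$$
By Lemma B.2(a), $\mathbb E\Sigma\le1$ and $\mathbb E\Sigma'\le CKs=o(1)$. Each regressor contributes at most $2L^{-10}$ to either sum. For $0\le a\le L$, the Poisson exponential formula therefore gives
$$\mathbb Ee^{a\Sigma}\le e^{a(1+2L^{-9})},\qquad\mathbb Ee^{a\Sigma'}\le e^{o(a)}.\tag{13}$$

*If $r=0$*, use the first choice in (9). By (11), $F\le(1+L^{-4})\Sigma+L^{-6}$. Since $F^{m_w}\le e^{m_w(F-1)}$, (13) yields
$$\mathbb E[F^{m_w};\,r=0]\le e^{Cm_wL^{-4}}\le1+CL^{-3}.$$

*If $r\ge1$*, use the second choice. Every nonzero argument of $\chi$ is at least $\sqrt L$, so (7) and (11) give
$$F\le(1+o(1))\,e^{b_w}(r+\Sigma')\le(1+o(1))\,e^{b_w}\,2^{r-1}e^{\Sigma'}.$$
Because $m_w=o(L)$, we have $2^{m_w}\rho\le\frac12$. By (13) and (7),
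$$\mathbb E[F^{m_w};\,r\ge1]\le e^{o(m_w)}e^{b_wm_w}\sum_{r\ge1}\rho^r2^{(r-1)m_w}\le2\rho N^pe^{-(\eta-o(1))m_w}\le L^{-3}.$$
The last step uses $\rho N^p\le L^C$ and $m_w\ge\sqrt L$. This proves (12). $\square$

### B.4 PROOF OF THEOREMS 3.1 AND 3.2

Call a list *good* if it has a fit with at most $K-\eta N/(2pL)$ regressors and error at most $Ns^2$. Sublists of good lists are good. Put $N'=\lceil N-N/L^2\rceil$.

Under $\mathbb Q$, the number of planted regressors meets this bound with probability tending to one, by (8). The length has mean at least $N-CN/L^3$ and variance at most $NL$, so it exceeds $N'$ with probability tending to one. The planted fit has expected error at most $Ns^2(\operatorname{Var}\psi+o(1))$. Since $\operatorname{Var}\psi<1$, Markov's inequality makes this error at most $Ns^2$ with probability bounded below.

Let $E$ be the event that the list has at least $N'$ points and its first $N'$ points are good. We have shown that $\mathbb Q(E)\ge c$. The inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ and Lemma B.3 give
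$$D^{\otimes N'}(\text{good})\ge\mathbb P(E)\ge e^{-CN/L^3}.$$

Let $B$ be the least number of deletions that makes the first $N'$ actual samples good. Changing one sample changes $B$ by at most one. McDiarmid's inequality gives $\Pr(B=0)\le e^{-2(\mathbb EB)^2/N}$, so $\mathbb EB\le CNL^{-3/2}$. Its upper tail then gives $B\le CNL^{-3/2}$, except with the summable probability $e^{-N/L^3}$.

Give each of the $B+N-N'=o(N/L)$ remaining points its own exactly fitting regressor. The total number of regressors is at most $K$. So almost surely, for all large $N$,
$$\mathrm{SSE}_K\le Ns^2=e^{10\eta}\sigma_*^2N\varepsilon^2 .$$
Let $\eta\to0$ along a sequence. For the reverse inequality, all three terms on the left of (4) are nonnegative. Hence every limit point $v$ of $\mathrm{SSE}_K/(N\varepsilon^2)$ is at least $\sigma_*^2$. This proves Theorem 3.1.

For the fits in Theorem 3.2, every limit point $v$ is now at most $(1+\delta)\sigma_*^2$. Apply Lemma A.1 along subsequences, and apply Pinsker's inequality to $\Delta$. $\square$

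## C PROOF OF THEOREM 3.3

Put $s_0=N^{-(n-1)/(n-d)}$. We show that $\mathrm{SSE}_K/(Ns_0^2)$ lies between $L^{-C}$ and $L^C$ with probability tending to one.

**Lower bound.** Condition on $n$ covariates. Among the vectors $\bar x_i$, choose $d$ with the largest absolute determinant. By Cramer's rule, the others are combinations of these with coefficients in $[-1,1]$. If one regressor fits the $n$ points with error at most $t^2$, each of the other $n-d$ responses lies within $(d+1)t$ of a value determined by the chosen ones. This has probability at most $Ct^{n-d}$.

For $t=s_0/L$, the expected number of such $n$-sets is $O(N/L)$. Every partition into $K$ clusters contains at least $(N-(n-1)K)/n\ge cN$ disjoint $n$-sets, each inside one cluster. Hence $\mathrm{SSE}_K\ge cNs_0^2/L^2$ with probability tending to one.

**Upper bound.** We use the following theorem of Kahn (1996). For every $n$ and $\zeta>0$ there is $\theta>0$ with this property. Suppose nonnegative weights on the edges of an $n$-uniform hypergraph sum to at most $1$ at each vertex and to at most $\theta$ at each pair of vertices. Then some matching has size at least $1-\zeta$ times the total weight.

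Take the kernels of Appendix B.2 with $s=L^{C_2}s_0$, and define
$$H_r(\xi_1,\dots,\xi_r)=\int\prod_{i\le r}k_w(\xi_i)\,\pi(dw).$$
Then $H_1\le1$ and $\mathbb EH_n=1-o(1)$. By Lemma B.2(b,c),
$$\mathbb EH_r^2=\iint\kappa^r\,d\pi\,d\pi\le L^C(1+s^{d-r}),$$
with $C$ independent of $C_2$. Since $Ns<1$, the quantity $N^{1-r}s^{d-r}$ increases with $r$. At $r=n$ it equals $L^{-C_2(n-d)}$. For large $C_2$ we conclude that
$$\sum_{r=2}^nN^{1-r}\,\mathbb EH_r^2=o(1).\tag{14}$$

Give each $n$-set of samples the weight $H_n/\binom{N-1}{n-1}$, and keep the sets of positive weight as edges. Let $t_i$ and $t_{ij}$ be the sums of the weights at a vertex and at a pair. For two $n$-sets sharing $r$ points, the expected product of their $H_n$ values is $\mathbb EH_r^2$. So (14) gives
$$\mathbb E(t_i-1)^2=o(1),\qquad\mathbb E\sum_{j\ne i}t_{ij}^2=o(1).$$

For fixed small $\theta$, delete every vertex with $t_i>1+\theta$ or $\max_jt_{ij}>\theta$. By Cauchy–Schwarz, this removes expected weight $o(N)$. Divide the remaining weights by $1+\theta$ and apply Kahn's theorem. With probability tending to one, there is a matching that misses an arbitrarily small fixed fraction of the points. We take this fraction smaller than $a-1/n$.

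Each matched edge lies in some slab $S_w$. Use one regressor per matched edge and one per unmatched point. This takes at most $K$ regressors and has error at most $NT^2s^2$. $\square$

## D PROOF OF PROPOSITION 3.4

Put $\delta_K=\mathrm{SSE}_K-\mathrm{SSE}_{K+1}$. In an optimal $K$-fit, split each cluster by the sign of the residual, obtaining $2K$ classes. Sort the absolute residuals in one class as $r_1\ge r_2\ge\cdots$.

Move the first $k$ points to a copy of their regressor, with its intercept shifted by $r_k$ toward them. This lowers the error by at least $kr_k^2$, so $r_k^2\le\delta_K/k$. Summing over $k$ and over classes, and using concavity of the logarithm,
$$\mathrm{SSE}_{K+1}\le\mathrm{SSE}_K\le2K\delta_K\big(1+\log(1+N/K)\big).$$
This is the stated bound. It tends to infinity with $N/K$, while the critical values are bounded for fixed $p$ and $\alpha$. $\square$

## E PROOFS FOR SECTION 4

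**Corollary 4.1.** Equation 1 gives $J=0$. By Theorem 3.2, every limit $\mu_{XW}$ is a product $P_X\otimes\nu$ with $D_\nu=D_{\nu_0}$. Because the cluster sizes are balanced, $\hat\nu$ has the same limit $\nu$.

The laws of $W^\top\bar x$ under $\nu$ and $\nu_0$ agree for a set of $x$ of positive Lebesgue measure. The corresponding vectors $\bar x$ span $\mathbb R^d$, so $\nu$ also has an exponential moment. Both characteristic functions are therefore real analytic. They agree on the cone over these $\bar x$, which has positive measure, so $\nu=\nu_0$. $\square$

**Proposition 4.2.** We may take $w_0=0$ and $\sigma=1$. Let $\varphi$ be the standard normal density. By Zador's theorem (Graf & Luschgy, 2000), the optimal $K$-level quantizer of $\varphi$ has mean squared error asymptotic to $c_*K^{-2}$, where
$$c_*=\frac1{12}\Big(\int\varphi^{1/3}\Big)^3=\frac{\sqrt3\pi}2 .$$
Using its levels as constant regressors gives $\limsup\mathbb E[K^2\,\mathrm{SSE}_K/N]\le c_*$.

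For a codebook, put $q(x,y)=K\min_j|y-w_j^\top\bar x|$. The sets $\{q\le t\}$ are unions of $K$ slabs, so they cut out at most $N^{CK}=e^{o(N)}$ subsets of any $2N$ points. Fix $M$. By the Vapnik–Chervonenkis inequality, the empirical mean of $\min(q^2,M)$ differs from its expectation by $o(1)$ in probability, uniformly over codebooks.

Fix $x$, and suppose an interval of length $\ell$ contains at most $\alpha K-2$ of the values $w_j^\top\bar x$. The part of it where $q\le t$ has length at most $2\alpha t$. Integrating over $t$, for $M\ge\ell^2/(4\alpha^2)$,
$$\int_{\rm interval}\min(q^2,M)\,dy\ge\frac{\ell^3}{12\alpha^2}.\tag{15}$$

Cut $[-R,R]$ into $k$ intervals of length $\ell$, and let $\varphi_l$ be the infimum of $\varphi$ on the $l$th. Apply (15) with $\alpha$ equal to $\theta$ plus the fraction of values in that interval. For large $M$ and $K$, Hölder's inequality gives
$$\mathbb E\min(q^2,M)\ge\frac{\big(\sum_l\ell\varphi_l^{1/3}\big)^3}{12(1+k\theta)^2}.$$
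Letting $\theta\to0$, then $k\to\infty$, then $R\to\infty$ gives the lower bound $c_*$ in probability. Together with the bound on the mean, this proves convergence in probability.

Finally, the set $\{w:\max_{x\in\operatorname{supp}P_X}w^\top\bar x\ge R\}$ is closed and has $\nu_0$-mass $\Pr(Z\ge R)$. Its mass is at most twice that throughout some neighborhood of $\nu_0$. For $\hat\nu$ in this neighborhood, apply (15) to $[R,R+1]$ with $\alpha=3\Pr(Z\ge R)$:
$$\mathbb E\min(q^2,M)\ge\frac{\varphi(R+1)}{108\,\Pr(Z\ge R)^2}.$$
For large fixed $R$ this exceeds $3c_*$. By the uniform convergence above, with probability tending to one all such fits have $\mathrm{SSE}>2\,\mathrm{SSE}_K$. $\square$
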